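\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{framed}
\usepackage[round,comma]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\Switches}{\mathrm{Switches}}
\newcommand{\logdel}{\log\tfrac{1}{\delta}}
\newcommand{\half}{\tfrac{1}{2}}

\title{Online learning with limited switching via a union bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Altschuler and Talwar proved that in Prediction From Experts (PFE) with $n$ actions and $T$ iterations, both the regret and the number of switches can be kept to $O(\sqrt{T\log n\log(1/\delta)})$ with probability $1-\delta$. We give a short, self-contained proof of this theorem. As in their work, the algorithm is Follow the Perturbed Leader with restarts. The new idea is to restart after a \textit{uniformly random} number of lead changes. A single union bound over the restart times then gives the result, with no martingales and no concentration inequalities.
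\par The algorithm does not depend on $\delta$, so the proof also answers their question of whether one algorithm can work at all confidence levels. Separately, we show that a weighted version of the union bound improves the rate to $O(\sqrt{T\log(n/\delta)})$ when $\delta$ is given.
\end{abstract}

\section{Introduction}\label{sec:intro}

\textit{Prediction From Experts (PFE)} is a basic model of sequential decision making. In each iteration $t=1,\dots,T$, an algorithm picks one of $n$ actions, denoted $i_t$. It is then shown a loss $\ell_t(i)\in[0,1]$ for every action $i$, and pays $\ell_t(i_t)$. We want it to do nearly as well as the best fixed action while rarely changing its own. The two quantities to keep small are
\[
\Regret_T := \sum_{t=1}^T \ell_t(i_t)-\min_{i}\sum_{t=1}^T \ell_t(i),
\qquad
\Switches_T := \sum_{t=1}^{T-1}\mathbf{1}(i_{t+1}\neq i_t).
\]
In the \textit{$c$-switching-cost} setting they are merged into the objective $\Regret_T+c\cdot\Switches_T$.

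\paragraph*{The adversary.} The losses come from an \textit{oblivious} adversary, which chooses them independently of the algorithm's randomness. After conditioning on them, we may treat them as a fixed sequence. All probabilities below are over the algorithm's randomness.

\subsection{Previous work}\label{subsec:previous}

\paragraph*{Previous work on guarantees in expectation.} The optimal order $O(\sqrt{T\log n})$ is attained in expectation, for both quantities, by Follow the Perturbed Leader (FPL) with a single draw of exponential noise~\citep{KV}, by Shrinking Dartboard~\citep{GVW}, and by random-walk perturbation~\citep{DLN}. The last of these papers asked about upper tails.

\paragraph*{Previous work on high probability guarantees (see Table~\ref{table:proofs}).} \citet[Theorem~1]{AT} gave, for each $\delta\in(0,\half)$, an algorithm for which both quantities are $O(\sqrt{T\log n\log(1/\delta)})$ with probability $1-\delta$. Their algorithm restarts FPL with fresh noise whenever it has made a prescribed number of switches. They analyze two choices of noise, and we know of no other proofs of the theorem.

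\par The shorter analysis, for exponential noise, adds two concentration arguments to the standard facts about FPL. The first bounds the number of epochs. Because the epoch lengths are dependent, it extends the game beyond iteration $T$, applies Markov's inequality conditionally to each epoch, and then applies the Azuma--Hoeffding inequality to a submartingale. The second bounds the total size of the noise. It estimates the moment generating function of a maximum of exponentials and applies a Chernoff bound.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs. Lemma numbers in the middle column refer to the arXiv version of \citet{AT}.}
\label{table:proofs}
\vspace{2mm}
\small
\begin{tabular}{|l|p{5.1cm}|p{4.3cm}|}
\hline
 & \textbf{Altschuler and Talwar} & \textbf{This paper} \\ \hline
\textbf{Stability of FPL} & quoted (Lemma 7) & proved (Lemma~\ref{lem:stable}) \\ \hline
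\textbf{Regret in an epoch} & Be The Leader (Lemma 5) & telescoping sum (Lemma~\ref{lem:cost}) \\ \hline
\textbf{Number of epochs} & extended game, Markov, and Azuma--Hoeffding (Lemmas 3, 4) & union bound (Lemma~\ref{lem:epochs}) \\ \hline
\textbf{Size of the noise} & moment generating function and Chernoff (Lemma 9, Appendix D) & bounded by construction \\ \hline
\textbf{Algorithm needs $\delta$} & yes & no \\ \hline
\end{tabular}
\end{table}

\subsection{Our contributions}\label{subsec:contributions}

In Section~\ref{sec:hp}, we prove the theorem of Altschuler and Talwar without either concentration argument, and without quoting any result about FPL. Each epoch ends after a random number of lead changes. This makes every particular list of restart times so unlikely that we can afford to sum over all lists. The same calculation covers all $\delta$ with one algorithm, which Altschuler and Talwar posed as an open problem.

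\par Several ingredients are borrowed. Restarting FPL according to its switch count is the idea of \citet{AT}. Lemma~\ref{lem:stable} is the memorylessness argument of \citet{KV}, and Lemma~\ref{lem:cost} is a form of their Be The Leader argument. Truncated exponential noise was used in FPL, for a different purpose, by \citet{Neu}. Summing over increasing lists of times is the textbook estimate of a binomial tail. To our knowledge, what is new is the random quota that makes this estimate applicable, and the schedule that removes $\delta$ from the algorithm.

\par Section~\ref{sec:sharp} is not needed for that proof. It uses the same idea to replace the product $\log n\cdot\logdel$ by the sum $\log n+\logdel$.

\subsection{Notation}\label{subsec:notation}

We assume $n\ge 2$, write $[k]:=\{1,\dots,k\}$, and set $\lambda:=\log(2n)>1$. Logarithms are natural unless a base is shown. The cumulative losses are $L_t(i):=\sum_{s\le t}\ell_s(i)$, with $L_0:=0$, and $L_t^*:=\min_i L_t(i)$. For a perturbation $P\in\mathbb{R}^n$, the \textit{leader} after iteration $t$ and its \textit{score} are
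\[
a_t(P):=\argmin_{i\in[n]}\big(L_t(i)-P(i)\big),
\qquad
\Phi_t(P):=\min_{i\in[n]}\big(L_t(i)-P(i)\big),
\]
with ties going to the smallest index. Iteration $t$ is a \textit{lead change for $P$} if $a_t(P)\neq a_{t-1}(P)$. Since the losses are fixed, the set of lead changes is a function of $P$ alone.

\section{Switching-cost PFE: a short proof of the high probability bound}\label{sec:hp}

We prove the theorem in the following form.

\begin{theorem}\label{thm:main}
There is a PFE algorithm, depending only on $T$ and $n$, such that for every oblivious adversary and every $\delta\in(0,\half)$,
\[
\Prob\left(\Regret_T,\ \Switches_T\le 30\sqrt{T\log n\logdel}\right)\ge 1-\delta .
\]
\end{theorem}

General switching costs follow by mini-batching, as in \citet[Corollary~2]{AT}.

\begin{corollary}
For each $c\ge1$ there is a PFE algorithm such that for every oblivious adversary and every $\delta\in(0,\half)$,
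\[
\Prob\left(\Regret_T+c\cdot\Switches_T\le 120\sqrt{cT\log n\logdel}\right)\ge 1-\delta .
\]
\end{corollary}
\begin{proof}
If $c>T$, never switch. Otherwise let $b:=\lceil c\rceil$, and split the game into $T':=\lceil T/b\rceil$ batches of at most $b$ iterations. Apply Theorem~\ref{thm:main} to the batch losses divided by $b$, and use $b^2T'\le 4cT$.
\end{proof}

Subsection~\ref{subsec:alg} gives the algorithm. Subsection~\ref{subsec:epochs} shows that it is unlikely to use many epochs. Subsection~\ref{subsec:cost} bounds the cost of each epoch deterministically and finishes the proof.

\subsection{FPL with random quotas}\label{subsec:alg}

For a positive integer $S$, let $D_S$ be the law of a vector of $n$ independent exponential variables of rate $\lambda/S$, conditioned to lie in $[0,S]^n$.

\begin{framed}
\noindent\textbf{Algorithm 1.} For epochs $k=1,2,\dots$, until the game is over:
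\begin{enumerate}
\item Set $S_k:=\big\lceil 2\sqrt{T\lambda/k}\,\big\rceil$.
\item Independently draw a perturbation $P_k\sim D_{S_k}$ and a \textit{quota} $Q_k$ uniform on $[S_k]$.
\item In each iteration $t$, play $i_t:=a_{t-1}(P_k)$ and observe $\ell_t$. End the epoch as soon as $Q_k$ of its iterations have been lead changes for $P_k$.
\end{enumerate}
\end{framed}

Cumulative losses are not reset between epochs. We regard all the pairs $(P_k,Q_k)$ as drawn independently before the game. Let $E\le T$ be the number of epochs played, and let epoch $k$ consist of the iterations in $(\tau_{k-1},\tau_k]$, where $0=\tau_0<\tau_1<\dots<\tau_E=T$.

\subsection{High probability bound on the number of epochs}\label{subsec:epochs}

\begin{lemma}\label{lem:epochs}
For every positive integer $N$, $\ \Prob(E>N)\le 2^{-N}$.
\end{lemma}

\paragraph*{Proof sketch.} Epoch $k$ can end at a given iteration $t<T$ only through two coincidences. The lead must change at $t$, which has probability $O(\lambda/S_k)$. The quota must also equal the number of lead changes so far in the epoch, which has probability at most $1/S_k$. Our choice of $S_k$ makes the product at most $k/(2T)$. Multiplying over $k\le N$ gives $N!/(2T)^N$, and there are at most $T^N/N!$ lists of ending times.

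\medskip
We first bound the probability of a lead change.

\begin{lemma}\label{lem:stable}
If $P\sim D_S$, then each $t\in[T]$ is a lead change for $P$ with probability at most $2\lambda/S$.
\end{lemma}
\begin{proof}
First let the $P(i)$ be independent exponentials of rate $\lambda/S$, without conditioning. Fix $i$ and all coordinates other than $P(i)$, and put $v:=L_{t-1}(i)-\min_{j\ne i}(L_{t-1}(j)-P(j))$. If $a_{t-1}(P)=i$, then $P(i)\ge v$. If $P(i)>v+1$, then $i$ leads by more than $1$, so $a_{t-1}(P)=a_t(P)=i$. For every real $v$, the exponential law satisfies $\Prob(P(i)>v+1)\ge e^{-\lambda/S}\,\Prob(P(i)\ge v)$. Averaging over the other coordinates gives
\[
\Prob\big(a_{t-1}(P)=a_t(P)=i\big)\ \ge\ e^{-\lambda/S}\,\Prob\big(a_{t-1}(P)=i\big).
\]
Summing over $i$ shows that $t$ is a lead change with probability at most $1-e^{-\lambda/S}\le\lambda/S$. Finally, the event $P\in[0,S]^n$ has probability at least $1-ne^{-\lambda}=\half$, so conditioning on it at most doubles this bound.
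\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:epochs}]
Fix integers $0=t_0<t_1<\dots<t_N<T$. If the first $N$ epochs end at $t_1,\dots,t_N$, then for each $k\in[N]$ the following event occurs:
\[
A_k:=\big\{\,t_k\text{ is a lead change for }P_k,\text{ and }P_k\text{ has exactly }Q_k\text{ lead changes in }(t_{k-1},t_k]\,\big\}.
\]
The event $A_k$ depends only on $(P_k,Q_k)$, so these events are independent. Given $P_k$, at most one value of $Q_k$ is compatible with $A_k$. Hence, by Lemma~\ref{lem:stable},
\[
\Prob(A_k)\le\frac{2\lambda}{S_k}\cdot\frac1{S_k}\le\frac{k}{2T}.
\]
If $E>N$, then the first $N$ epochs all end before iteration $T$. A union bound over $t_1,\dots,t_N$ gives
\[
\Prob(E>N)\ \le\ \binom{T-1}{N}\prod_{k=1}^N\frac{k}{2T}\ \le\ \frac{T^N}{N!}\cdot\frac{N!}{(2T)^N}\ =\ 2^{-N}.\qedhere
\]
\end{proof}

\subsection{Controlling regret and switches}\label{subsec:cost}

\begin{lemma}\label{lem:cost}
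On every run, $\ \Switches_T\le\sum_{k=1}^E S_k\ $ and $\ \Regret_T\le 2\sum_{k=1}^E S_k$.
\end{lemma}
\begin{proof}
Epoch $k$ contains at most $Q_k\le S_k$ lead changes for $P_k$. Every switch, including one caused by a restart, comes immediately after such a lead change. This proves the first bound.

\par Now let $t$ lie in epoch $k$. If $t$ is not a lead change for $P_k$, then $\ell_t(i_t)=\Phi_t(P_k)-\Phi_{t-1}(P_k)$. If it is, then this difference is still nonnegative, and $\ell_t(i_t)\le1$. Therefore
\begin{equation}\label{eq:epoch}
\sum_{t\in(\tau_{k-1},\tau_k]}\ell_t(i_t)\ \le\ S_k+\Phi_{\tau_k}(P_k)-\Phi_{\tau_{k-1}}(P_k).
\end{equation}
Since $P_k\in[0,S_k]^n$, we have $L_t^*-S_k\le\Phi_t(P_k)\le L_t^*$ for all $t$. So the right side of~\eqref{eq:epoch} is at most $2S_k+L^*_{\tau_k}-L^*_{\tau_{k-1}}$. Summing over $k$ proves the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
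For $k\le T$ we have $T\lambda/k\ge1$, and so $S_k\le3\sqrt{T\lambda/k}$. By Lemma~\ref{lem:cost} and $\sum_{k\le E}k^{-1/2}\le2\sqrt E$,
\[
\Regret_T,\ \Switches_T\ \le\ 12\sqrt{T\lambda E}.
\]
By Lemma~\ref{lem:epochs}, with probability at least $1-\delta$ we have $E\le\lceil\log_2\frac1\delta\rceil\le3\logdel$. The theorem follows because $\lambda\le2\log n$ and $12\sqrt6<30$.
\end{proof}

\section{Switching-cost PFE: a sharper rate when $\delta$ is given}\label{sec:sharp}

The proof of Theorem~\ref{thm:main} is complete. In this section we use random quotas once more, to reach the order of the lower bound on regret stated in \citet[Theorem~12]{AT}.

\begin{theorem}\label{thm:sharp}
Given $\delta\in(0,\half)$, there is a PFE algorithm such that for every oblivious adversary,
\[
\Prob\left(\Regret_T,\ \Switches_T\le O\left(\sqrt{T\log\tfrac n\delta}\right)\right)\ge1-\delta .
\]
\end{theorem}

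Algorithm~1 pays for the largest of $n$ perturbations in every epoch. To pay for it only once, we use Gumbel noise and its classical link with exponential weights (see e.g.\ \citealp{ALST}). Fix a positive integer $S$, and let $P(i):=-S\log R(i)$, where the $R(i)$ are independent standard exponentials. Define
\[
w_t(i):=e^{-L_t(i)/S},\qquad W_t:=\sum_{i=1}^n w_t(i),\qquad X_t(P):=W_t\min_{i\in[n]}\frac{R(i)}{w_t(i)} .
\]
The ratios $R(i)/w_t(i)$ are independent exponentials with rates $w_t(i)$, and the leader $a_t(P)$ has the smallest ratio. Thus $X_t(P)$ is a standard exponential, and $\Phi_t(P)=S\log(X_t(P)/W_t)$. The next lemma takes the place of Lemma~\ref{lem:stable}.

\begin{lemma}\label{lem:gumbel}
For each $t\in[T]$, $\ \E\big[(1+X_t(P))\,\mathbf 1(t\text{ is a lead change for }P)\big]\le 14/S$.
\end{lemma}
\begin{proof}
Condition on $a_{t-1}(P)$ and on $X:=X_{t-1}(P)$. The leader's ratio after iteration $t-1$ is $y:=X/W_{t-1}$. By memorylessness, the ratio of each other action $j$ exceeds $y$ by an exponential variable of rate $w_{t-1}(j)$. Iteration $t$ multiplies every ratio by a factor between $1$ and $e^{1/S}\le1+2/S$. So a lead change requires some excess to be at most $2y/S$, which has conditional probability at most $\sum_j w_{t-1}(j)\cdot 2y/S=2X/S$. Also $X_t(P)\le3X$, because $W_t\le W_{t-1}$. The expectation is therefore at most $\E[(1+3X)\cdot2X/S]=14/S$.
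\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We may assume $\log\frac n\delta\le T$, since neither quantity exceeds $T$. Run Algorithm~1 with two changes. In every epoch, use $S_k=S:=\big\lceil\sqrt{T/\log(n/\delta)}\,\big\rceil$. At the start of epoch $k$, draw $P_k$ from the Gumbel law above, conditioned on $X_{\tau_{k-1}}(P_k)\ge1$. This event has probability $1/e$. Put
\[
Y_k:=e\big(1+X_{\tau_k}(P_k)\big),\qquad U:=\sum_{k=1}^E\log Y_k .
\]

\par\textbf{Bounding regret and switches by $U$.} Inequality~\eqref{eq:epoch} and the switching bound of Lemma~\ref{lem:cost} hold for arbitrary perturbations. Hence $\Switches_T\le SE\le SU$, and the loss in epoch $k$ is at most $S\log Y_k+S\log(W_{\tau_{k-1}}/W_{\tau_k})$. Summing over $k$, with $W_0=n$ and $W_T\ge e^{-L_T^*/S}$, gives $\Regret_T\le S(U+\log n)$.

\par\textbf{Bounding $U$.} Condition on the epochs before $k$, and fix $t>\tau_{k-1}$. The conditioning in the draw of $P_k$ multiplies expectations of nonnegative variables by at most $e$. If $t<T$, then $\tau_k=t$ requires a lead change at $t$ and one particular value of $Q_k$. By Lemma~\ref{lem:gumbel}, the conditional expectation of $Y_k\mathbf 1(\tau_k=t)$ is then at most $14e^2/S^2$. If $t=T$, it is at most $e^2\,\E[1+X_T(P)]=2e^2$. Apply these bounds from the last epoch back to the first, and sum over all lists of $N=E-1$ restart times:
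\[
\E\big[e^U\big]\ \le\ 2e^2\sum_{N=0}^{T-1}\binom{T-1}{N}\Big(\frac{14e^2}{S^2}\Big)^N\ \le\ 2e^2\exp\Big(\frac{14e^2T}{S^2}\Big).
\]
By Markov's inequality, with probability at least $1-\delta$,
\[
S(U+\log n)\ \le\ S\log\frac{2e^2n}{\delta}+\frac{14e^2T}{S}\ =\ O\left(\sqrt{T\log\tfrac n\delta}\right).\qedhere
\]
\end{proof}

\section{Conclusions}

With a random restart quota, the high probability theorem for switching-cost PFE follows from two elementary facts about FPL and a count of the possible restart times. This argument gives one algorithm for all $\delta$, and a weighted version gives the rate $\sqrt{T\log(n/\delta)}$ for a given $\delta$.

\par We leave two questions. The first is whether an equally short argument gives both improvements at once. The second is whether random quotas also simplify the results of \citet{AT} on online combinatorial optimization, which we have not considered here.

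\end{document}
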